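\documentclass[amsmath,amssymb,aps,pre,onecolumn]{revtex4-1}

\begin{document}

\title{Stationary transport with reversible blockage: short derivations for a channel of capacity $N\le3$ and for a bundle of unit-capacity channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the exact stationary results of Barr\'e, Page, Talbot and Viot for channels with Poisson arrivals and constant transit and blockage times. For a single channel of capacity $N\le 3$, the open probability and the exiting flux follow from the mean number of entries per cycle. For $N=3$ this number is found from one elementary integral and a telescoping sum, and a single formula covers all intensities. For a bundle of $N_c$ coupled channels of capacity $N=1$, Erlang's distribution follows from a reflection symmetry of the entry times. A one-line identity then shows that, for $N=1$ and $N_c\ge2$, coupled channels carry a larger flux than uncoupled ones. These proofs use no differential equations, generating functions or Laplace transforms.
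\end{abstract}

\maketitle

\section{Introduction}

A pore, a filter or a communication link stops working when too many objects occupy it at once, and often recovers after a delay. Gabrielli, Talbot and Viot \cite{GTV} modeled the failure by a channel that particles enter at Poisson times and cross in a fixed time $\tau$, and that blocks when it holds two of them. Later work allowed the blockage to end after a fixed time $\tau_b$ \cite{BTV} and raised the capacity from two to $N$ \cite{BTVAG}.

Barr\'e, Page, Talbot and Viot \cite{BPTV} combined these ingredients and also considered bundles of $N_c$ channels sharing one incoming stream. Their exact stationary results, which we take together as the theorem to be proved, are the following. They hold for all positive values of the intensity, $\tau$ and $\tau_b$.
\begin{itemize}
\item[(i)] For a single channel with $N\le3$, the open probability and the exiting flux are given by Eq.~(\ref{eq:single}), with Eqs.~(\ref{eq:K1}), (\ref{eq:K2}) and (\ref{eq:K3}).
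\item[(ii)] For a bundle with $N=1$ and any $N_c$, the law of the number of blocked channels converges to Erlang's distribution, Eq.~(\ref{eq:erlang}), and the flux is given by Eq.~(\ref{eq:J}).
\item[(iii)] For $N=1$ and $N_c\ge2$, the coupled bundle has a strictly larger flux than $N_c$ uncoupled channels with the same total intensity, Eq.~(\ref{eq:DJ}).
\end{itemize}

The difficult case of (i) is $N=3$, for which Ref.~\cite{BPTV} quotes, with a correction, the solution of Ref.~\cite{BTVAG}. That solution writes the survival probability as a series of multiple integrals, takes a Laplace transform, forms a generating function, and converts an integral equation into a second-order boundary value problem. We keep the integral operator of Ref.~\cite{BTVAG}, and our two exponents are the characteristic roots found there. The simplification is to notice that the operator exchanges the two exponentials, up to multiplicative and additive constants, which makes the other steps unnecessary. The telescoping sum that finishes the proof is the usual martingale argument for waiting times, used for patterns by Li \cite{Li} and for discrete scan statistics by Pozdnyakov \textit{et al.} \cite{PGKS}. Operators of the same type occur in persistence problems for sums of consecutive random variables \cite{MD}.

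Statement (ii) is Erlang's loss formula \cite{Erlang} for constant holding times. In Ref.~\cite{BPTV} it is obtained from a balance relation and confirmed by a long calculation for $N_c=2$. Proofs for general holding times were given by Sevastyanov \cite{Sev} and Tak\'acs \cite{Takacs}, among others. The most direct one we know is that of Zachary \cite{Zachary}, which builds on an idea of Pechinkin. It compares the semigroups of two processes, and needs a uniform small-time estimate and an approximation of indicator functions. Time reversal is also a classical tool for loss systems \cite{Kelly}. For constant holding times we apply it directly to the joint density of the entry times, whose symmetry can be read off without calculation.

Sections \ref{sec:single}, \ref{sec:bundle} and \ref{sec:flux} prove (i), (ii) and (iii), respectively, and Sec.~\ref{sec:disc} comments on the scope of the arguments. The Appendix, which is not needed for these proofs, obtains the transient solution for $N_c=2$, $N=1$ by the method of Sec.~\ref{sec:single}.

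\section{Single channel model}\label{sec:single}

Particles arrive at an initially empty channel as a Poisson process of intensity $\lambda$. Each one leaves a time $\tau$ after entering, unless the channel comes to hold $N$ particles first. In that event the channel is blocked for a time $\tau_b$, during which arrivals are rejected, and it then releases its $N$ particles together. The stationary open probability $p_o$ is the limit of the probability $p_o(t)$ that the channel is open at time $t$. The stationary flux $j$ is the long-time limit of the mean number of exits in $[0,t]$, divided by $t$.

Let $X_1,X_2,\dots$ be the independent exponential gaps between arrivals, $X_n$ being the one that ends with arrival $n$. Let $K$ be the index of the arrival that first blocks the channel. Any $N$ consecutive gaps with sum less than $\tau$ force a blockage. Disjoint groups of $N$ gaps have this property independently and with the same positive probability, so $\langle K\rangle<\infty$.

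We use two textbook facts \cite{Ross}. The first is Wald's identity: since $K$ is a stopping time of finite mean, the open period $X_1+\dots+X_K$ has mean $\langle t\rangle=\langle K\rangle/\lambda$. The second is the alternating renewal theorem: if open and blocked periods form independent, identically distributed cycles whose length is nonlattice and has finite mean, then $p_o(t)$ tends to the mean open time divided by the mean cycle length. It applies here because every release empties the channel and the open period has a density.

Future arrivals are independent of the present state, so particles enter at the mean rate $\lambda p_o(t)$. The numbers of entries and exits differ by at most $N$. Hence
\begin{equation}\label{eq:single}
p_o=\frac{\langle K\rangle}{\langle K\rangle+\lambda\tau_b},\qquad j=\lambda p_o ,
\end{equation}
and only $\langle K\rangle=\lambda\langle t\rangle$ remains to be found.

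\subsection{Solvable models: $N\le3$}

For $N=1$ the first particle blocks the channel, so
\begin{equation}\label{eq:K1}
\langle K\rangle=1,\qquad j=\frac{\lambda}{1+\lambda\tau_b}.
\end{equation}

For $N=2$, blockage occurs at the first of the gaps $X_2,X_3,\dots$ that is shorter than $\tau$. Thus $K-1$ is geometric, and
\begin{equation}\label{eq:K2}
\langle K\rangle=1+\frac{1}{1-e^{-\lambda\tau}},\qquad
j=\frac{\lambda(2-e^{-\lambda\tau})}{2+\lambda\tau_b-(1+\lambda\tau_b)e^{-\lambda\tau}}.
\end{equation}

For $N=3$, measure the gaps in units of $1/\lambda$ and put $a=\lambda\tau$. Set $x_1=a$ and $x_n=\min(X_n,a)$ for $n\ge2$. If $K>n$, then arrival $n+1$ blocks the channel exactly when $X_{n+1}<a-x_n$. For a continuous function $f$ on $[0,a]$ we therefore have
\begin{equation}\label{eq:T}
\langle f(x_{n+1})\mathbf 1_{K>n+1}\rangle=\langle (Tf)(x_n)\mathbf 1_{K>n}\rangle,
\qquad
(Tf)(x)=\int_{a-x}^{a}e^{-y}f(y)\,dy+e^{-a}f(a).
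\end{equation}

Choose real or complex numbers $r,s$ such that
\begin{equation}\label{eq:rs}
r+s=1,\qquad rs=e^{-a},\qquad\text{and put}\quad A=re^{ra}=\frac{e^{-sa}}{s}.
\end{equation}
Exchanging $r$ and $s$ turns $A$ into $1/A$. The integral in Eq.~(\ref{eq:T}) gives
\begin{equation}\label{eq:swap}
Te^{rx}=e^{-sa}\Big(\frac{e^{sx}-1}{s}+1\Big)=A\,(e^{sx}-r),
\qquad\text{and likewise}\qquad
Te^{sx}=\frac1A\,(e^{rx}-s).
\end{equation}
So $h(x)=e^{rx}+Ae^{sx}$ satisfies $h-Th=s+rA$, a constant.

By Eq.~(\ref{eq:T}), the numbers $H_n=\langle h(x_n)\mathbf 1_{K>n}\rangle$ obey
\[
H_n-H_{n+1}=(s+rA)\,\mathrm{Prob}(K>n).
\]
They start from $H_1=h(a)=A/r+1/s=e^a(r+sA)$, and they tend to zero because $h$ is bounded. Summing over $n\ge1$ gives $(s+rA)(\langle K\rangle-1)=e^a(r+sA)$.

If $s+rA$ were zero, $r+sA$ would be zero too. Adding the two would give $A=-1$ and then $r=s=1/2$, for which $A>0$, a contradiction. Therefore, for every $\lambda\tau>0$,
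\begin{equation}\label{eq:K3}
\langle K\rangle=1+e^{\lambda\tau}\,\frac{r+sA}{s+rA}.
\end{equation}
This proves (i).

To recover the way the answer is written in Ref.~\cite{BPTV}, put $\nu=a/2$ and $g=r-s=\sqrt{1-4e^{-a}}$. Multiply the numerator and denominator in Eq.~(\ref{eq:K3}) by $1-1/A$. They become
\begin{align*}
e^a(r+sA)(1-1/A)&=ge^a+e^{ra}-e^{sa},\\
(s+rA)(1-1/A)&=-g+r^2e^{ra}-s^2e^{sa}.
\end{align*}
Since $r^2=r-e^{-a}$ and $s^2=s-e^{-a}$, this reads
\begin{equation}\label{eq:old}
\lambda\langle t\rangle=1+\frac{2e^{\nu}\sinh(g\nu)+ge^{\lambda\tau}}
{-g-2e^{-\nu}\sinh(g\nu)+e^{\nu}\,[\sinh(g\nu)+g\cosh(g\nu)]}.
\end{equation}
For $\lambda\tau>2\ln2$ this is the hyperbolic expression of Ref.~\cite{BPTV}. For $\lambda\tau<2\ln2$, writing $g=i\gamma$ with $\gamma>0$ gives the trigonometric one.

The factor $1-1/A$ is nonzero in both ranges. In the first, $A^2=re^{ra}/(se^{sa})>1$. In the second, $\gamma\nu<\sqrt3\ln2<\pi/2$, so $\arg A=\arg r+\gamma\nu$ lies in $(0,\pi)$. At $\lambda\tau=2\ln 2$, where Eq.~(\ref{eq:old}) is indeterminate, Eq.~(\ref{eq:K3}) gives $\langle K\rangle=5$.

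\section{Bundle model}\label{sec:bundle}

A Poisson stream of intensity $\Lambda$ now feeds $N_c$ identical channels. An arriving particle enters one of the open channels, chosen uniformly, and is rejected if there is none. The bundle is called open when at least one channel is open. Let $P_o$ and $J$ be its stationary open probability and flux. The count of entries and exits that led to Eq.~(\ref{eq:single}) gives $J=\Lambda P_o$ whenever the limit $P_o$ exists.

\subsection{Exact solution: $N=1$}

Each entry blocks one channel for a time $\tau_b$. The number $k(t)$ of blocked channels is thus the number of entries in $(t-\tau_b,t]$. We show that, from any initial state, its law converges to
\begin{equation}\label{eq:erlang}
P(k)=\frac{1}{Z}\frac{(\Lambda\tau_b)^k}{k!},\quad 0\le k\le N_c,
\qquad Z=\sum_{k=0}^{N_c}\frac{(\Lambda\tau_b)^k}{k!}.
\end{equation}

First prepare the bundle so that its entries in $(-\tau_b,0]$ form a Poisson process of intensity $\Lambda$ conditioned to have at most $N_c$ points. A list of $k\le N_c$ ordered initial entry times then has density $\Lambda^k/Z$, and $k(0)$ has the law (\ref{eq:erlang}).

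Run the bundle up to time $t$ and record all the entry times $-\tau_b<t_1<\dots<t_m<t$. Apart from a null set, the possible lists are those with $t_{n+N_c}-t_n>\tau_b$ for all $n\le m-N_c$. The open time that elapses before each new entry is exponential with rate $\Lambda$. So each entry after time $0$ contributes a factor $\Lambda$ to the density, and each open stretch of length $\ell$ between entries, or at either end of $[0,t]$, contributes $e^{-\Lambda\ell}$. The density of a possible list is therefore
\begin{equation}\label{eq:density}
\frac{\Lambda^m}{Z}\,\exp\Big(-\Lambda\int_0^t\mathbf 1_{k(t')<N_c}\,dt'\Big).
\end{equation}

Now reflect the interval $(-\tau_b,t)$ onto itself by $t_n\mapsto t-\tau_b-t_n$. This preserves Lebesgue measure, the number $m$ and the set of possible lists. Up to endpoints, it exchanges the windows $(t'-\tau_b,t']$ and $(t-t'-\tau_b,t-t']$, so it replaces $k(t')$ by $k(t-t')$. The density (\ref{eq:density}) is unchanged, while $k(0)$ and $k(t)$ are exchanged. Hence $k(t)$ has the law (\ref{eq:erlang}) for every $t$.

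Finally, feed the same arrivals to a second bundle with an arbitrary initial state. After an interval of length $\tau_b$ with no arrivals, both bundles are empty, and from then on they admit the same particles. The law $P(k,t)$ for the second bundle thus satisfies
\begin{equation}
|P(k,t)-P(k)|\le\big(1-e^{-\Lambda\tau_b}\big)^{\lfloor t/\tau_b\rfloor}.
\end{equation}
It follows that $P_o=1-P(N_c)$ and
\begin{equation}\label{eq:J}
J=\Lambda\,[1-P(N_c)]
=\Lambda\left[1-\frac{(\Lambda\tau_b)^{N_c}}{e^{\Lambda\tau_b}\,\Gamma(1+N_c,\Lambda\tau_b)}\right],
\end{equation}
where we used $\Gamma(1+N_c,\Lambda\tau_b)=N_c!\,e^{-\Lambda\tau_b}Z$ for the upper incomplete gamma function. This proves (ii).

The balance relation assumed in Ref.~\cite{BPTV},
\begin{equation}\label{eq:balance}
kP(k)=\Lambda\tau_b\,P(k-1),\qquad 1\le k\le N_c,
\end{equation}
is now a consequence of Eq.~(\ref{eq:erlang}). Summing it gives $J=\langle k\rangle/\tau_b$. Since $\Lambda\,d\langle k\rangle/d\Lambda$ is the variance of $k$, the flux increases strictly with $\Lambda$, toward the limit $N_c/\tau_b$.

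\section{Flux optimization}\label{sec:flux}

Keep $N=1$ and compare the coupled bundle with $N_c$ uncoupled channels, each fed at intensity $\Lambda/N_c$. By Eq.~(\ref{eq:K1}), the latter carry a total flux $\Lambda N_c/(N_c+\Lambda\tau_b)$. Using $1-P_o=P(N_c)$ and then Eq.~(\ref{eq:balance}) with $k=N_c$, the excess flux of the coupled bundle is
\begin{equation}\label{eq:DJ}
\Delta J=\Lambda\,\frac{\Lambda\tau_bP_o-N_cP(N_c)}{N_c+\Lambda\tau_b}
=\frac{\Lambda^2\tau_b}{N_c+\Lambda\tau_b}\sum_{k=0}^{N_c-2}P(k).
\end{equation}
This is positive for $N_c\ge2$, which proves (iii). For such $N_c$ it also gives the two limits found in Ref.~\cite{BPTV}: $\Delta J\sim\Lambda^2\tau_b/N_c$ as $\Lambda\to0$, and $\Delta J\sim N_c(N_c-1)/(\Lambda\tau_b^2)$ as $\Lambda\to\infty$.

\section{Discussion}\label{sec:disc}

The exact stationary results of Ref.~\cite{BPTV} rest on two observations. For a channel of capacity three, passing from one arrival to the next exchanges two exponentials, Eq.~(\ref{eq:swap}). For a bundle of unit-capacity channels, the density (\ref{eq:density}) of the entry times is symmetric under reflection. The results themselves are due to the authors cited in the Introduction. What is offered here is the derivation, together with the compact forms (\ref{eq:K3}) and (\ref{eq:DJ}).

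Both arguments use Poisson arrivals and constant durations, so our proof of Erlang's formula does not replace those for general holding times \cite{Sev,Takacs,Zachary}. Equation (\ref{eq:single}) holds for every $N$, but we do not evaluate $\langle K\rangle$ for $N\ge4$, where several gaps must be remembered. That case and bundles with $N>1$ were studied by simulation in Ref.~\cite{BPTV}, and we make no claim about them.

\appendix

\section{Time-dependent solution of the bundle with $N_c=2$, $N=1$}

Start from an empty bundle and let $t_1<t_2<\cdots$ be the entry times. Set $x_1=\tau_b$ and $x_n=\min(t_n-t_{n-1},\tau_b)$ for $n\ge2$. After entry $n$ the bundle stays closed for a time $\tau_b-x_n$, and the next entry follows after a further exponential time. For $u>0$ we thus have $\langle e^{-ut_{n+1}}f(x_{n+1})\rangle=\langle e^{-ut_n}(T_uf)(x_n)\rangle$, where
\begin{equation}
(T_uf)(x)=\Lambda e^{\Lambda(\tau_b-x)}\int_{\tau_b-x}^\infty e^{-(\Lambda+u)y}f\big(\min(y,\tau_b)\big)\,dy .
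\end{equation}
Whenever $\rho+\sigma=u$ and $\sigma\ne-\Lambda$, integration gives
\begin{equation}\label{eq:swap2}
T_ue^{\rho x}=B_\sigma\,\big(e^{\sigma x}-\rho\,w(x)\big),\qquad
B_\sigma=\frac{\Lambda e^{-\sigma\tau_b}}{\Lambda+\sigma},\qquad
w(x)=\frac{e^{-\Lambda x}}{\Lambda+u}.
\end{equation}

Applying this to the pairs $(0,u)$ and $(u,0)$ shows that $h_0=1+B_ue^{ux}$ satisfies
\[
h_0-T_uh_0=1-B_u+uB_uw .
\]
Next, take $\rho>0>\sigma$ to be the roots of
\begin{equation}
z^2-uz-\Lambda\,(\Lambda+u-\Lambda e^{-u\tau_b})=0 .
\end{equation}
Then $(\Lambda+\rho)(\Lambda+\sigma)=\Lambda^2e^{-u\tau_b}$, so $\sigma>-\Lambda$ and $B_\rho B_\sigma=1$. By Eq.~(\ref{eq:swap2}), $h_1=e^{\rho x}+B_\sigma e^{\sigma x}$ satisfies
\[
h_1-T_uh_1=(\rho B_\sigma+\sigma)\,w .
\]
The coefficient $\rho B_\sigma+\sigma$ exceeds $u$, because $B_\sigma>1$. Consequently $h=h_0-uB_uh_1/(\rho B_\sigma+\sigma)$ satisfies $h-T_uh=1-B_u$, a constant.

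The numbers $\langle e^{-ut_n}h(x_n)\rangle$ tend to zero, and telescoping them as in Sec.~\ref{sec:single} gives
\[
(1-B_u)\sum_{n\ge1}\langle e^{-ut_n}\rangle=\frac{\Lambda}{\Lambda+u}\,h(\tau_b).
\]
Entries occur at the mean rate $\Lambda P_o(t)$, so the sum equals $\Lambda\tilde P_o(u)$, where $\tilde P_o(u)=\int_0^\infty e^{-ut}P_o(t)\,dt$. Therefore
\begin{equation}
\tilde P_o(u)=\frac{1}{(\Lambda+u)(\Lambda+u-\Lambda e^{-u\tau_b})}
\left[2\Lambda+u-\Lambda u\,e^{-u\tau_b}\,
\frac{e^{\rho\tau_b}+B_\sigma e^{\sigma\tau_b}}{\rho B_\sigma+\sigma}\right].
\end{equation}
This is an explicit form of the transform studied in the appendix of Ref.~\cite{BPTV}. Every particle leaves a time $\tau_b$ after entering, so the exiting flux is $J(t)=\Lambda P_o(t-\tau_b)$ for $t>\tau_b$.

\end{document}
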